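\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{mdframed}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\mo}{\mathcal{O}}
\newcommand{\ee}{\bm{e}}
\newcommand{\bb}{\bm{b}}
\newcommand{\va}{\bm{a}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\hx}{\hat{\bm{x}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of Exact Recovery for\\ Thresholding Greedy Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
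Le and Novikov showed that Thresholding Greedy Pursuit (TGP) finds the support of a sparse signal from noisy measurements, although it is told neither the sparsity nor the size of the noise. We derive their theorem from one elementary inequality. Off the support, this inequality excludes false discoveries. On the support, it is used once, when the algorithm stops, and bounds every entry that was missed. With the same hypotheses, threshold and probability, the constant in the admissible noise level improves from $0.03$ to $0.8$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{section1}

This section recalls the problem and the algorithm, states the theorems, and identifies the earlier work on which the proof draws.

\subsection{Sparse Recovery with Unknown Noise Level}

A \textit{signal} $\vx\in\mathbb C^K$ with $M$ nonzero entries is observed through the \textit{measurements}
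\begin{equation}\label{eq:model}
\bb=\ma\vx+\ee\in\mathbb C^N ,
\end{equation}
where the matrix $\ma$ is known and the noise $\ee$ is not. The task is to locate the nonzero entries of $\vx$. Most methods for it have a parameter that must be matched to $M$ or to $\|\ee\|_2$. The Square-Root LASSO \cite{BCW11} and the Noise Collector \cite{MNPT20} are convex programs that avoid this requirement. Le and Novikov \cite{LN21} combined their ideas with those of CoSaMP \cite{NT09} to obtain a greedy method with the same advantage, the \textbf{Thresholding Greedy Pursuit}. Our purpose is to simplify the proof of their main result, the exact recovery theorem \cite[Theorem 1.3]{LN21}.

The rest of Section~\ref{section1} contains the statements and the related literature. Section~\ref{section2} explains the argument and compares it with the original one. Section~\ref{section3} gives complete proofs, which use no result of \cite{LN21}.

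\subsection{Notations}

The columns $\va_1,\dots,\va_K$ of $\ma$ are unit vectors, and $\la\vu,\vv\ra:=\vu^*\vv$. The mutual coherence is $\mu:=\max_{i\ne j}|\la\va_i,\va_j\ra|$. We write $S:=\supp(\vx)$, so that $|S|=M$, and $x_{\min}:=\min_{i\in S}|x_i|$. Throughout, $N\ge2$, $K=N^\gamma$ with $\gamma\ge1$, $\kappa>0$ is arbitrary, and
\[
c_0:=\sqrt{2(\gamma+\kappa)},\qquad \eps:=c_0\sqrt{\frac{\log N}{N}} .
\]
The direction $\ee/\|\ee\|_2$ is uniformly distributed on the unit sphere, which may be that of $\mathbb R^N$ or of $\mathbb C^N$. Nothing else is assumed about the law of $\ee$.

\subsection{Thresholding Greedy Pursuit Algorithm}

\begin{mdframed}
\textbf{INPUT:} $\ma$, $\bb$ and a threshold $\tau>0$.

\noindent\textbf{OUTPUT:} an index set $\Omega$ and a vector $\hx$ supported in $\Omega$.
\smallskip

\noindent$\Omega\leftarrow\emptyset$, $\hx\leftarrow0$, $\vr\leftarrow\bb$\hfill\textbf{(Initialization)}

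\noindent\textbf{repeat}

\noindent\quad$T\leftarrow\{j:|\la\va_j,\vr\ra|>\tau\|\vr\|_2\}$\hfill\textbf{(Thresholding)}

\noindent\quad if $T=\emptyset$, \textbf{return} $\Omega$ and $\hx$\hfill\textbf{(Stopping)}

\noindent\quad$\Omega\leftarrow\Omega\cup T$\hfill\textbf{(Merging)}

\noindent\quad$\hx\leftarrow$ a minimizer of $\|\bb-\ma\vy\|_2$ over $\supp(\vy)\subset\Omega$

\noindent\quad$\vr\leftarrow\bb-\ma\hx$\hfill\textbf{(Projection)}
\end{mdframed}

This is the algorithm of \cite{LN21}, where the residual $\vr$ is written $\bb-\ma_\Omega\ma_\Omega^\dag\bb$. The second stopping criterion there, $\vr=0$, is a special case of $T=\emptyset$. Since $\vr$ is orthogonal to the columns already chosen, $T$ is disjoint from $\Omega$. Hence the algorithm terminates, and its last residual satisfies
\begin{equation}\label{eq:stop}
\|\ma^*\vr\|_\infty\le\tau\|\vr\|_2 .
\end{equation}

\subsection{Main Theorems}\label{sec:main}

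We keep the names and the numbering of \cite{LN21}. The first theorem concerns pure noise.

\begin{theorem}[\textbf{No Phantom Signal}]\label{thm:phantom}
If $\vx=0$ and $\tau\ge\eps$, then TGP returns $\Omega=\emptyset$ with probability at least $1-2/N^\kappa$.
\end{theorem}

The second says that a signal causes no wrong selection, however strong the noise is.

\begin{theorem}[\textbf{No False Discoveries}]\label{thm:nofalse}
Suppose that
\begin{equation}\label{eq:hyp}
1\le M\le\min\left\{\frac1{4\mu},\frac1{4\eps}\right\},
\qquad
\tau=\sqrt{\frac43\left(\frac\mu4+\eps^2\right)} .
\end{equation}
Then TGP returns $\Omega\subset S$ with probability at least $1-2/N^\kappa$.
\end{theorem}

The third is the main result.

\begin{theorem}[\textbf{Exact Recovery}]\label{thm:exact}
Under \eqref{eq:hyp}, with probability at least $1-2/N^\kappa$ the output of TGP satisfies
\begin{equation}\label{eq:main}
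\Omega\subset S\qquad\text{and}\qquad\|\vx-\hx\|_\infty\le3\tau\|\ee\|_2 .
\end{equation}
On this event $\Omega=S$ whenever $\|\ee\|_2<x_{\min}/(3\tau)$, and in particular whenever $\|\ee\|_2\le0.8\sqrt M\,x_{\min}$.
\end{theorem}

Conditions \eqref{eq:hyp} are those of \cite[Theorem 1.3]{LN21}, which concludes that $\Omega=S$ when $\|\ee\|_2\le0.03\sqrt M\,x_{\min}$. So Theorem~\ref{thm:exact} contains that result.

\medskip
\noindent\textit{Remark.} As printed, \cite[Theorem 1.2]{LN21} asks only for $M\le1/(4\mu)$ and $\tau\ge\eps$. Its proof uses all of \eqref{eq:hyp}, and the printed statement is false; see Section~\ref{sec:discussion}. We have stated Theorem~\ref{thm:nofalse} accordingly. The exact recovery theorem is not affected.

\subsection{Overview of Related Work and Our Contributions}

Coherence arguments for Orthogonal Matching Pursuit (OMP) go back to \cite{Tro04,DET06}. From that literature we take the habit of viewing the residual as a measurement of another vector supported in $S$. Support recovery by OMP with a stopping level that depends on the noise is studied in \cite{CW11}, and for coherent dictionaries in \cite{MMRT26}. A stopping rule that needs no such information is given in \cite{KK18}.

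The closest earlier algorithm is that of Yang and de Hoog \cite{YD15}, which applies the thresholding test of TGP to one index at a time. Their support theorem allows adversarial noise but requires $\|\ee\|_2<x_{\min}/\sqrt M$, so it does not give Theorem~\ref{thm:exact}. In their Theorem III.6 they bound a residual satisfying \eqref{eq:stop} by expanding $\|\vr\|_2^2$ as an inner product, a standard device of greedy approximation \cite{Tem11}. We use the same device, with the error $\vx-\hx$ in place of the signal.

For convex estimators, Lounici \cite{Lou08} used coherence to turn a bound on $\|\ma^*\vr\|_\infty$ into a bound on $\|\vx-\hx\|_\infty$, and deduced support recovery. This was extended to the Square-Root LASSO in \cite{MBGS20}. Absorbing a term with the small factor $M\tau^2$, as we do in \eqref{eq:absorb}, is also familiar from the analysis of that estimator \cite{BCW11}.

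From \cite{LN21} itself we take the event $\mo$ below and the idea of treating the noise as one more incoherent column. For coordinates outside $S$, Lemma~\ref{lem:key} is a reformulation of their estimate (16). Our contribution is to notice that the same bound, with the same constant $\tau$, holds inside $S$ once the diagonal term is subtracted, and that together with \eqref{eq:stop} it already forces exact recovery. We know of no earlier proof of the theorem other than the original one.

\section{Ideas of the Proofs}\label{section2}

Here we describe the argument and then list the parts of the original proof that it makes unnecessary.

\subsection{An Outline of the Proofs}

At every stage the residual is $\vr=\ma\vz+\ee$, where $\vz=\vx-\hx$ is the current error. We show that, as long as $\vz$ is supported in $S$, the vector $\ma^*\vr$ reproduces $\vz$ to within the threshold that the algorithm applies:
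\[
\|\ma^*\vr-\vz\|_\infty\le\tau\|\vr\|_2 .
\]
Outside $S$ we have $z_j=0$, so no such index is selected. When the algorithm stops, \eqref{eq:stop} gives $\|\vz\|_\infty\le2\tau\|\vr\|_2$. An error this small accounts for at most a third of $\|\vr\|_2^2$. The rest must come from the noise, and so $\|\vr\|_2\le\frac32\|\ee\|_2$.

\subsection{Comparison with the Original Proof}

The proof in \cite[Section 3.3]{LN21} shows that each iteration detects the largest entry still missing. It splits the residual into the contribution of that entry and three other terms, and estimates both a correlation and a norm for each of the three. These six estimates use the inverse Gram matrix of the selected columns and an $l_1$ bound on the coefficients of a projection. They are then assembled into a noise condition $\|\ee\|_2\le(F/G)\,x_{\min}$ with explicit algebraic functions $F$ and $G$ \cite[(20), (21)]{LN21}.

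All of this is replaced by the two displays \eqref{eq:twotau} and \eqref{eq:absorb}. We never show that a particular index is detected at a particular step, and we estimate no projection or inverse matrix. The only lemma is the one that also proves Theorem~\ref{thm:nofalse}. Nothing is lost even against the refined condition: the formulas in \cite{LN21} give $F<\frac{2}{3\tau}\sqrt{1-\tau^2}$ and $G\ge\frac73\sqrt{1-\tau^2}$, so $F/G<2/(7\tau)<1/(3\tau)$.

\section{Proofs of Main Results}\label{section3}

We prove the three theorems in order and close with some remarks. All three conclusions hold on the single event
\[
\mo:=\{\|\ma^*\ee\|_\infty\le\eps\|\ee\|_2\}.
\]

\subsection{No Phantom Signal}

As in \cite{LN21}, the only probabilistic input is the standard tail bound for $\vu=\ee/\|\ee\|_2$ and a fixed unit vector $\va$ (cf.\ \cite{Ver18}):
\begin{equation}\label{eq:tail}
\PP\big(|\la\va,\vu\ra|>t\big)\le2\exp(-Nt^2/2),\qquad t>0 .
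\end{equation}
To confirm the constant for complex $\va$, we recall the usual moment comparison. Write $\vu=\vg/\|\vg\|_2$, where $\vg$ is a standard real or complex Gaussian vector with $\EE\|\vg\|_2^2=N$; its length is independent of $\vu$. Since $\la\va,\vg\ra$ is a centered planar Gaussian with second moment $1$, its squared modulus has the law of a convex combination of $\xi_1^2$ and $\xi_2^2$, with $\xi_1,\xi_2\sim N(0,1)$. Jensen's inequality, used twice, gives
$N^k\,\EE|\la\va,\vu\ra|^{2k}\le\EE|\la\va,\vg\ra|^{2k}\le\EE\xi_1^{2k}$ for all integers $k\ge0$. Summing the power series yields $\EE\cosh(Nt|\la\va,\vu\ra|)\le\exp(Nt^2/2)$, and \eqref{eq:tail} follows from Markov's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:phantom}]
By \eqref{eq:tail} and a union bound over the columns,
\[
\PP(\mo)\ge1-2N^\gamma\exp(-N\eps^2/2)=1-2/N^\kappa .
\]
If $\vx=0$, the first residual is $\ee$. On $\mo$ no index passes the test with $\tau\ge\eps$.
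\end{proof}

\subsection{No False Discoveries}

In this subsection and the next we assume \eqref{eq:hyp} and work on $\mo$. Since $\mu\le1/(4M)$ and $\eps\le1/(4M)$, the threshold satisfies
\begin{equation}\label{eq:window}
\frac43\,(M\mu^2+\eps^2)\le\tau^2\le\frac43\left(\frac1{16M}+\frac1{16M^2}\right)\le\frac1{6M}.
\end{equation}

\begin{lemma}\label{lem:key}
If $\supp(\vz)\subset S$ and $\vr=\ma\vz+\ee$, then $\|\ma^*\vr-\vz\|_\infty\le\tau\|\vr\|_2$.
\end{lemma}

\begin{proof}
The vector $\vr$ is the sum of the $M+1$ vectors $\ee$ and $z_i\va_i$, $i\in S$. Any two of them, $\vv$ and $\vv'$, satisfy
\[
2|\la\vv,\vv'\ra|\le\frac{2\|\vv\|_2\|\vv'\|_2}{4M}\le\frac{\|\vv\|_2^2+\|\vv'\|_2^2}{4M}.
\]
Each vector belongs to $M$ pairs, so expanding the square gives $\|\vr\|_2^2\ge\frac34(\|\vz\|_2^2+\|\ee\|_2^2)$. Now let $j$ be any index. Using $\la\va_j,\va_j\ra=1$, then Cauchy--Schwarz, and then \eqref{eq:window}, we get
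\[
|\la\va_j,\vr\ra-z_j|\le\mu\sum_{i\in S}|z_i|+\eps\|\ee\|_2
\le\sqrt{M\mu^2+\eps^2}\,\sqrt{\|\vz\|_2^2+\|\ee\|_2^2}\le\tau\|\vr\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nofalse}]
Initially $\Omega=\emptyset$. If $\Omega\subset S$ at the start of an iteration, then $\vz=\vx-\hx$ is supported in $S$, and $\vr=\ma\vz+\ee$ by \eqref{eq:model}. For $j\notin S$ we have $z_j=0$, so Lemma~\ref{lem:key} gives $|\la\va_j,\vr\ra|\le\tau\|\vr\|_2$. Thus $T\subset S$, and the inclusion $\Omega\subset S$ persists.
\end{proof}

\subsection{Exact Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\vz=\vx-\hx$ and $\vr=\ma\vz+\ee$ be the final error and residual. We have just seen that $\Omega\subset S$ on $\mo$, so $\vz$ is supported in $S$. Lemma~\ref{lem:key} and the stopping condition \eqref{eq:stop} give
\begin{equation}\label{eq:twotau}
\|\vz\|_\infty\le2\tau\|\vr\|_2 .
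\end{equation}
Since $\vz$ has at most $M$ nonzero entries, \eqref{eq:twotau}, \eqref{eq:stop} and \eqref{eq:window} give
\begin{equation}\label{eq:absorb}
\begin{aligned}
\|\vr\|_2^2=\la\vz,\ma^*\vr\ra+\la\ee,\vr\ra
&\le2M\tau^2\|\vr\|_2^2+\|\ee\|_2\|\vr\|_2\\
&\le\tfrac13\|\vr\|_2^2+\|\ee\|_2\|\vr\|_2 .
\end{aligned}
\end{equation}
Hence $\|\vr\|_2\le\frac32\|\ee\|_2$, and \eqref{eq:twotau} yields \eqref{eq:main}.

An index $i\in S\setminus\Omega$ would have $x_{\min}\le|x_i|=|z_i|\le3\tau\|\ee\|_2$. So $\Omega=S$ when $3\tau\|\ee\|_2<x_{\min}$. This covers the case $\|\ee\|_2\le0.8\sqrt M\,x_{\min}$, because $3\tau\cdot0.8\sqrt M\le2.4/\sqrt6<1$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

Once $\mo$ occurs the argument is deterministic, so its conclusions hold simultaneously for all signals satisfying \eqref{eq:hyp}, and also for $\ee=0$. Each merging step adds a new element of $S$, so there are at most $M$ such steps. The formula for $\tau$ enters only through \eqref{eq:window}, so any threshold with $\frac43(M\mu^2+\eps^2)\le\tau^2\le1/(6M)$ works equally well.

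It remains to justify the remark in Section~\ref{sec:main}. In both examples below $K=N$ is large and $\kappa$ is fixed.
\begin{itemize}
\item \textit{The condition $\tau\ge\eps$ does not exclude false discoveries.} Let $\ma$ be the identity matrix with its second column replaced by $\frac14(1,\sqrt{15},0,\dots,0)^T$. Take $\vx=(1,0,\dots,0)^T$ and $\|\ee\|_2=0.01$. Then $M=1=1/(4\mu)$, while $|\la\va_2,\bb\ra|/\|\bb\|_2\ge0.24/1.01>\eps$. With $\tau=\eps$ the false index $2$ is always selected.

\item \textit{The condition $M\le1/(4\eps)$ cannot simply be dropped.} Let $\ma$ be the identity matrix, so that $\mu=0$ and $M\le1/(4\mu)$ is no restriction. Take $\tau$ from \eqref{eq:hyp}, so that $\tau<1/2$. Let $x_i=10^{N-i}$ for $i<N$, $x_N=0$ and $\|\ee\|_2=1$. Then $|b_{i+1}|\le|b_i|/2$ for all $i<N$. Every residual is $\bb$ with some entries set to zero, so $\|\vr\|_\infty\ge\frac{\sqrt3}2\|\vr\|_2$. The algorithm therefore runs until $\vr=0$, and it almost surely selects the false index $N$.
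\end{itemize}

\end{document}
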